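\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Sharp Threshold for Finding Local Nash Equilibria\\ in Random Zero-Sum Games}
\author{Claude}
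\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when first-order and low-degree algorithms can find local Nash equilibria in random high-dimensional zero-sum games. The cost is a Gaussian random function on $\R^n\times\R^n$ plus a quadratic regularizer of strength $\mu$. We prove a sharp threshold at $\mu_c=\sigma_1+\tau$, where $\sigma_1$ is the larger of the players' own curvature scales and $\tau>0$ measures their coupling. Above $\mu_c$ there is a unique local Nash equilibrium, and simultaneous gradient descent with a decreasing regularizer approximates it in a number of steps independent of $n$. Below $\mu_c$, every algorithm making $cn$ gradient or Jacobian-vector queries, and every polynomial of degree $o(n)$, fails to find even an approximate one. The failure extends to games with exponentially many strict local Nash equilibria and arbitrarily weak coupling, although the problem is easy without coupling. The proof shows that the antisymmetric part of the game Jacobian makes every approximate equilibrium well conditioned, and then integrates by parts in the Kac--Rice formula.
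\end{abstract}

\section{Introduction}

The theory of nonconvex minimization offers two guarantees. Gradient methods avoid strict saddle points, and they reach an approximate local minimum from any start in a number of steps that barely depends on the dimension \citep{jin}. Adversarial formulations of learning have prompted a search for the same two guarantees in zero-sum games, with local Nash equilibria in the role of local minima.

\citet{mjs} addressed the first. They observed that the antisymmetric part of the game Jacobian can make simultaneous gradient descent (simGD) converge to points that are not equilibria; see also \citet{dp} and \citet{adolphs}. Their algorithm, local symplectic surgery, cancels this part using Jacobian-vector products. Their analysis is local. They leave open whether equilibria exist and whether the iterates ever come near one.

The known negative answers to these questions use specially built games. Such games can make broad families of dynamics cycle \citep{letcher,hsieh}, and can force exponentially many queries in constrained min-max problems \citep{dsz,bcch}. They do not tell us whether a typical high-dimensional game is difficult.

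We answer this question for Gaussian-process costs with a quadratic regularizer of strength $\mu$. There is an explicit threshold $\mu_c=\sigma_1+\tau$, defined in Section~\ref{sec:prelim}, such that the following statements hold as the dimension $n$ grows.
\begin{itemize}
\item For $\mu>\mu_c$ there is exactly one local Nash equilibrium, and $O(\log(1/\epsilon))$ gradient steps find it to accuracy $\epsilon$ (Theorem~\ref{thm:easy}).
\item For $\mu<\mu_c$ there is a constant accuracy that any algorithm making $cn$ gradient or Jacobian-vector queries attains with probability at most $e^{-cn}$ (Theorem~\ref{thm:query}). The algorithm may use unlimited memory and computation. Polynomials of degree $o(n)$, which may read the whole cost function, attain it with probability $o(1)$ (Theorem~\ref{thm:stable}).
\item For small $\mu$, under a nondegeneracy condition, there are at least $e^n$ strict local Nash equilibria (Theorem~\ref{thm:many}). The algorithms above miss all of them.
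\item For $\mu$ slightly below $\mu_c$ there is no local Nash equilibrium, and the method of the first item converges to a non-Nash attractor (Corollary~\ref{cor:nonnash}).
\end{itemize}
The lower bounds hold for every positive coupling between the players, however small. With no coupling, the game splits into two minimization problems and is easy for every $\mu$. To our knowledge this is the first average-case threshold for computing local Nash equilibria.

The mechanism is the one that \citet{mjs} identified. In minimization, an algorithm can stop at a nearly flat point. In a random game, the antisymmetric part of the Jacobian stabilizes the flat directions, so every approximate equilibrium lies next to a well-conditioned critical point. We show that a well-conditioned point found by a stable algorithm satisfies a trace identity on average. Below $\mu_c$, that identity is incompatible with the Nash conditions.

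Section~\ref{sec:prelim} defines the game and the algorithms. Section~\ref{sec:rigid} proves that approximate equilibria are well conditioned, and Section~\ref{sec:lower} derives the two lower bounds. Section~\ref{sec:upper} treats existence and the matching algorithm. The appendices prove two lemmas and state the standard results that we use.

\section{Preliminaries}\label{sec:prelim}

One player chooses $x\in\R^n$ to minimize a smooth cost $f(x,y)$, and the other chooses $y\in\R^n$ to maximize it. With $z=(x,y)$, put
\[
\omega(z)=\begin{bmatrix}D_xf\\-D_yf\end{bmatrix},\qquad
J(z)=D\omega(z)=\begin{bmatrix}S_1&B\\-B^T&S_2\end{bmatrix}=S+A.
\]
Here $S_1=D^2_{xx}f$ and $S_2=-D^2_{yy}f$, the symmetric part is $S=\diag(S_1,S_2)$, and $A$ is antisymmetric. A step of simGD is $z\mapsto z-\eta\,\omega(z)$.

A \emph{critical point} is a zero of $\omega$. It is a \emph{locally asymptotically stable equilibrium} (LASE) if all eigenvalues of $J$ have positive real part. It is a \emph{differential Nash equilibrium} if $S\succ0$ \citep{ratliff}. A \emph{local Nash equilibrium} is a point from which neither player gains by a small unilateral move. Every differential Nash equilibrium is a strict local Nash equilibrium, and every local Nash equilibrium has $\omega=0$ and $S\succeq0$.

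\begin{definition}
A point $z$ is an \emph{$\epsilon$-equilibrium} if
\[
\err(z):=\max\{\|\omega(z)\|,\,-\lmin(S(z))\}\le\epsilon .
\]
\end{definition}

\begin{assumption}[The random game]\label{ass}
Let $\nu$ be a finite measure with compact support in $[0,\infty)^2$, and let
\[
K(z,z')=\int\exp\Big(-\frac a2\|x-x'\|^2-\frac b2\|y-y'\|^2\Big)\,\nu(da,db).
\]
Let $V$ be the smooth centered Gaussian function with covariance $K/n$. For $\mu>0$, the cost is
\[
f(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+V(x,y).
\]
Define $\sigma_1^2=\int a^2\,d\nu$, $\sigma_2^2=\int b^2\,d\nu$ and $\tau^2=\int ab\,d\nu$. We assume $\tau>0$ and label the players so that $\sigma_1\ge\sigma_2$.
\end{assumption}

This assumption is in force throughout. We set
\[
\mu_c=\sigma_1+\tau,\qquad
M=\begin{bmatrix}\sigma_1^2&-\tau^2\\-\tau^2&\sigma_2^2\end{bmatrix},\qquad
M_n=M+\frac2n\diag(\sigma_1^2,\sigma_2^2),\qquad \mu_0=\|M\|^{1/2}.
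\]
The Cauchy--Schwarz inequality gives $M\succeq0$. Also $\sigma_1^2\le\mu_0^2\le\sigma_1^2+\tau^2<\mu_c^2$.

\begin{example}\label{ex}
Let $V=V_1(x)+V_2(y)+\tau V_3(x,y)$, where the three functions are independent and each has covariance $n^{-1}e^{-d^2/2}$ at distance $d$. Then $\sigma_1^2=\sigma_2^2=1+\tau^2$, so
\[
\mu_c=\sqrt{1+\tau^2}+\tau,\qquad \mu_0=\sqrt{1+2\tau^2}.
\]
For $\mu<2\sqrt{1+\tau^2}$ the cost is typically neither convex in $x$ nor concave in $y$. This range contains games on both sides of $\mu_c$.
\end{example}

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always large. \emph{With high probability} means with probability at least $1-e^{-cn}$. Norms of matrices and derivatives are operator norms. We write $\Ball(z,r)$ for a closed ball, $\Ball_r=\Ball(0,r)$, and $\one=(1,1)^T$. For a matrix $J$ with four $n\times n$ blocks, define $h(J),g(J)\in\R^2$ by
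\[
h_i(J)=\tfrac1n\tr J_{ii},\qquad g_i(J)=\tfrac1n\tr\,(J^{-1})_{ii}.
\]
A GOE matrix of size $n$ is a symmetric Gaussian matrix with variances $1/n$ off the diagonal and $2/n$ on it.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For fixed $z$, write $J(z)=\diag(h_1I,h_2I)+X$ with $h=h(J(z))$. Then $\omega(z),h,X_{11},X_{22},B$ are independent. The vector $\omega(z)$ is Gaussian with mean $\mu z$ and covariance $\frac1n\diag(I\int a\,d\nu,\,I\int b\,d\nu)$, and $h\sim N(\mu\one,M_n/n)$. Each $X_{ii}/\sigma_i$ is the traceless part of a GOE matrix. The entries of $B$ are independent $N(0,\tau^2/n)$.
\item[(ii)] For every $\mu_->0$ there are $R,\Lambda\ge1$ such that, with high probability,
\[
N(V):=\max_{1\le j\le3}\ \sup_{\Ball_{R+1}}\|D^jV\|\le\Lambda,
\qquad\text{and}\qquad \{\|\omega\|\le1\}\subset\Ball_R\ \text{ for all }\mu\ge\mu_-.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
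For (i), differentiate $K$ at $z=z'$. Odd derivatives vanish there, so $DV(z)$ and $D^2V(z)$ are independent. The nonzero second-order covariances are
\[
\E\,V_{x_ix_j}V_{x_kx_l}=\frac{\sigma_1^2}{n}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad
\E\,V_{x_ix_j}V_{y_ky_l}=\E\,V_{x_iy_k}V_{x_jy_l}=\frac{\tau^2}{n}\delta_{ij}\delta_{kl},
\]
and the analogue of the first for $y$. For (ii), apply Proposition~\ref{prop:chain} with $r=2^j$ and $t^2=(j+1)n$ for every $j\ge0$. With high probability, the first three derivatives of $V$ are then at most $C\sqrt{\log(2+\|z\|)}$ at every $z$. Both claims follow.
\end{proof}

Let $\cH$ be the reproducing kernel Hilbert space of $K$. A linear functional $\ell$ has the representer $\ell K\in\cH$, and $\ell'(\ell K)=n\,\E[\ell(V)\ell'(V)]$. The spectral measure of $K$ is a mixture of Gaussians with bounded covariance. H\"older's inequality therefore gives
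\begin{equation}\label{eq:rkhs}
\sup_z\|D^jU(z)\|\le C_j\|U\|_{\cH}\qquad(U\in\cH).
\end{equation}
For $w\in\R^2$, let $U_{z,w}$ be the representer of $V\mapsto w^T(h(J(z))-\mu\one)$. By Lemma~\ref{lem:basic}(i), $\|U_{z,w}\|_\cH^2=w^TM_nw$, and
\begin{equation}\label{eq:bump}
\text{adding $tU_{z,w}$ to $V$ adds $tM_nw$ to $h(J(z))$ and changes neither $\omega(z)$ nor $X$.}
\end{equation}

\subsection{Two classes of algorithms}

Algorithms know $\nu$, $\mu$ and $n$, and may use a random seed independent of $V$.

\begin{definition}
A \emph{query algorithm} makes adaptive queries and then outputs a point. A \emph{gradient query} at $z$ returns $f(z)$ and $Df(z)$. A \emph{product query} at $z$ in direction $v$ returns $Df(z)v$ and $D^2f(z)v$. The computation between queries is any measurable map.
\end{definition}

One product query yields $Jv$ or $J^Tv$. Thus simGD, extragradient, consensus optimization and local symplectic surgery each use a bounded number of queries per iteration.

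\begin{definition}\label{def:sens}
A Borel map $\cA:C^\infty(\R^{2n})\to\R^{2n}$ has \emph{sensitivity at most $s$} if there is a Borel function $L\ge0$ with $\E L(V)\le s$ and the following property. For every smooth $V$ and every $U\in\cH$, the path $t\mapsto\cA(V+tU)$ is locally Lipschitz, with speed at most $L(V+tU)\|U\|_\cH$ for almost every $t$. For a randomized map, the expectation includes the seed.
\end{definition}

We call an algorithm \emph{stable} if its sensitivity is $o(n)$. The main examples are polynomials. Let $\cA$ be a polynomial of degree $d$ in any finite number of continuous linear functionals of $V$. After orthonormalization, $\cA=p(\gamma)$ almost surely, where $\gamma_j=\sqrt n\,\ell_j(V)$ are independent standard Gaussians. We may take $L=\sqrt n\,\|Dp(\gamma)\|_F$. The Hermite expansion gives $\E\|Dp\|_F^2\le d\,\E\|p\|^2$, so the sensitivity is at most
\begin{equation}\label{eq:degree}
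\sqrt{n\,d\;\E\|\cA\|^2}.
\end{equation}
As is usual for low-degree algorithms \citep{gjw}, we require $\E\|\cA\|^2=O(1)$.

\subsection{Earlier work on random landscapes}

The one-player version of Assumption~\ref{ass} is the random landscape of \citet{fyodorov}. Expected numbers of critical points have also been computed for non-gradient vector fields \citep{bfk} and for a spin-glass model of adversarial networks \citep{baskerville}. \citet{hs23} determine when multi-species spherical models have only trivial critical points. Their analysis uses vector Dyson equations of the kind that appears in Appendix~\ref{app:matrix}. The effect of non-gradient forces on glassy dynamics was studied in physics by \citet{ckdp}.

Closest to our lower bounds is the conjecture of \citet{behrens} that efficient algorithms cannot find strictly stable local optima of glassy landscapes. \citet{hs25} prove this for polynomials of degree $o(n)$ in the Sherrington--Kirkpatrick model, and for bounded-time Langevin dynamics in spherical models without an external field. \citet{sellke} converts stable algorithms that find such optima into Lipschitz ones, and deduces low-degree hardness for pure spherical models. In continuous minimization, nearly flat approximate optima remain easy to find. In our games the whole set of approximate equilibria is out of reach. Our argument also differs from theirs, and does not use an overlap gap property.

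\section{Approximate equilibria are well conditioned}\label{sec:rigid}

At an approximate equilibrium, $S$ is nearly positive semidefinite and may have many eigenvalues near zero. We show that $A$ moves each such flat direction out of the flat subspace. This is a finite-dimensional form of hypocoercivity \citep{villani}, and here it holds at all approximate equilibria at once.

\begin{theorem}\label{thm:rigid}
Fix a compact interval $\mathcal I\subset(0,\infty)$. There are $\epsilon_1,r,\eta,\theta\in(0,1)$ and $C_0\ge1$ such that for each $\mu\in\mathcal I$, with high probability, every $\epsilon_1$-equilibrium $z$ satisfies:
\begin{itemize}
\item $\Ball(z,r)$ contains exactly one critical point $z^*$, and $\|z^*-z\|\le C_0\|\omega(z)\|$;
\item $z^*$ is a LASE, and $\|J(z^*)^{-1}\|\le C_0$;
\item simGD from $z$ with step size $\eta$ stays in $\Ball(z,r)$, and its $k$th iterate is within $C_0\theta^k$ of $z^*$.
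\end{itemize}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:basic}(ii), so that $\|J\|\le\Gamma:=\Lambda+\max\mathcal I$ on $\Ball_{R+1}$. We first claim that for a small constant $\delta>0$, with high probability,
\begin{equation}\label{eq:net}
\max\{\|\omega(z)\|,\ \|S_1(z)p\|,\ \|S_2(z)B(z)^Tp\|\}>\delta
\quad\text{for all $z\in\Ball_R$ and all unit $p\in\R^n$.}
\end{equation}
If this fails, all three quantities are at most $C\delta$ at some point of a fixed $\delta$-net of pairs $(z,p)$. The net has at most $(3R/\delta)^{2n}(3/\delta)^n$ points.

A Gaussian vector in $\R^n$ with covariance at least $cI/n$ has norm at most $s$ with probability at most $(Cs)^n$, whatever its mean. Fix $(z,p)$ and condition on $h$. By Lemma~\ref{lem:basic}(i), the three events are independent. The first two have probability at most $(C\delta)^{2n}$ and $(C\delta)^n$. The third requires either $\|B^Tp\|\le\sqrt\delta$, or $\|S_2p'\|\le C\sqrt\delta$ for the unit vector $p'$ along $B^Tp$. Its probability is at most $2(C\sqrt\delta)^n$. The union bound is therefore $(C\sqrt\delta)^n$, which proves \eqref{eq:net}. The same argument applies with the players exchanged.

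Now suppose $\err(z)\le\beta\le\delta$. A complex unit vector $v=(v_1,v_2)$ has a real or imaginary part of one block with norm at least $1/2$. Since $SAv=(S_1Bv_2,-S_2B^Tv_1)$, \eqref{eq:net} gives
\begin{equation}\label{eq:kalman}
\max\{\|Sv\|,\|SAv\|\}\ge\delta/2 .
\end{equation}
Suppose that $\|(J+\lambda I)v\|\le\beta$ with $\operatorname{Re}\lambda\ge0$. Then $|\lambda|\le\Gamma+1$. Taking the real part of $v^*(J+\lambda I)v$ gives $v^*Sv\le\beta$. Since $S+\beta I\succeq0$,
\[
\|(S+\beta I)v\|^2\le\|S+\beta I\|\;v^*(S+\beta I)v\le2\beta(\Gamma+1).
\]
Hence $\|Sv\|\le C\sqrt\beta$. The identity $SAv=S(J+\lambda I)v-(S+\lambda I)Sv$ then gives $\|SAv\|\le C\sqrt\beta$. For a small constant $\beta$, this contradicts \eqref{eq:kalman}. Thus $\|(J+\lambda I)^{-1}\|\le1/\beta$ whenever $\operatorname{Re}\lambda\ge0$.

The spectrum of $J=J(z)$ therefore lies inside the region $\{\operatorname{Re}s\ge\beta/2,\ |s|\le\Gamma+1\}$, and the resolvent is at most $2/\beta$ on its boundary. Take $\eta=\beta/(2(\Gamma+1)^2)$. On this region $|1-\eta s|^2\le1-\eta\beta/2=:\theta_0^2$, so Cauchy's formula gives $\|(I-\eta J)^k\|\le C\theta_0^k$.

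The norm $|v|_*=\sup_{k\ge0}\theta_0^{-k}\|(I-\eta J)^kv\|$ lies between $\|v\|$ and $C\|v\|$, and $I-\eta J$ contracts it by $\theta_0$. Since $J(\cdot)$ is $\Lambda$-Lipschitz, the simGD map contracts it by $\theta=(1+\theta_0)/2$ on $\Ball(z,r)$, for a constant $r$. If $\epsilon_1\le\beta$ is small enough, the $|\cdot|_*$-ball around $z$ of radius $\eta|\omega(z)|_*/(1-\theta)$ lies in $\Ball(z,r)$ and is invariant. The contraction principle gives the first and third claims. The second follows from $|I-\eta J(z^*)|_*\le\theta$.
\end{proof}

\section{Lower bounds below the threshold}\label{sec:lower}

The value of $\mu_c$ comes from an inequality for random matrices whose symmetric part is nearly positive semidefinite. Its failure probability is small enough to survive a count over exponentially many critical points. Throughout this section,
\[
w=\frac1{\mu_c}\Big(\sigma_1+\frac\tau2,\ \frac\tau2\Big)^T,\qquad\text{so that }w^T\one=1 .
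\]

\begin{lemma}\label{lem:matrix}
Fix $\beta\in(0,1)$ and $\Gamma>0$, and let $J$ have the law in Lemma~\ref{lem:basic}(i). Outside a set of matrices of probability $e^{-cn^2}$, the conditions $S\succeq-\beta I$ and $\|J\|\le\Gamma$ imply the following for $J'=J+4\beta I$.
\begin{enumerate}
\item[(i)] $w^T\big(h(J')-Mg(J')\big)\ge\mu_c-\beta$.
\item[(ii)] If $\mu>\mu_0$, then
$\displaystyle \frac1n\log\det J'\le2\log\mu+\frac{\one^T(h(J')-\mu\one)}{\mu}-\frac{\one^TM\one}{2\mu^2}+\beta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:matrix}. Part (ii) is used in Section~\ref{sec:upper}.

\subsection{Stable algorithms}

\begin{theorem}\label{thm:stable}
Let $0<\mu<\mu_c$. There are $\epsilon_0,C>0$, depending only on $\nu$ and $\mu$, such that every algorithm $\cA$ of sensitivity at most $s$ satisfies
\[
\P\big(\cA(V)\text{ is an $\epsilon_0$-equilibrium}\big)\le\frac{C(1+s)}{n}.
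\]
In particular, a polynomial of degree $d\ge1$ with $\E\|\cA\|^2=O(1)$ succeeds with probability $O(\sqrt{d/n})$.
\end{theorem}

\begin{proof}
The bound is affine in $s$, so we may fix the seed. Take $R,\Lambda,C_0$ from Lemma~\ref{lem:basic} and Theorem~\ref{thm:rigid}. Put $\rho=1/(16C_0\Lambda)$, and let $\beta>0$ be a small constant chosen below. Define
\[
q(V,z)=\max\Big\{\frac{\|\cA(V)-z\|}{\rho},\ \frac{-2\lmin(S(z))}{\beta},\ \frac{\|J(z)^{-1}\|}{C_0},\ \frac{N(V)}{\Lambda}\Big\},
\qquad \phi=\min\{1,(2-q)_+\},
\]
with $q=\infty$ if $J(z)$ is singular. Below, $\sum_z$ runs over the critical points in $\Ball_R$.

For each $V$, at most one of these points has $q\le2$. Indeed, two such points satisfy $\|z-z'\|\le4\rho$, and Taylor's formula gives
\[
\frac{\|z-z'\|}{2C_0}\le\|J(z)(z'-z)\|\le\Lambda\|z-z'\|^2\le\frac{\|z-z'\|}{4C_0}.
\]
Suppose next that $\cA(V)$ is an $\epsilon_0$-equilibrium with $\epsilon_0\le\epsilon_1$. On the events of Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:rigid}, there is a critical point $z^*$ within $C_0\epsilon_0$ of it, and $S(z^*)\succeq-(1+C_0\Lambda)\epsilon_0I$. If $\epsilon_0$ is small in terms of $\beta$, then $\phi(V,z^*)=1$. Hence
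\begin{equation}\label{eq:success}
\P\big(\err(\cA(V))\le\epsilon_0\big)\le\E\sum_z\phi+e^{-cn}.
\end{equation}

We now integrate by parts. Fix $z$, let $\E_z$ denote expectation given $\omega(z)=0$, and put $U=U_{z,w}$. The variable $\ell=w^T(h(J(z))-\mu\one)$ is independent of $\omega(z)$. Under the conditioning we can therefore write $V=V^\perp+tU$, where $t=\ell/\|U\|_\cH^2$ is independent of $V^\perp$ and has law $N(0,1/(n\|U\|_\cH^2))$.

By \eqref{eq:bump}, changing $t$ keeps $z$ critical, and
\[
\frac{d}{dt}\log|\det J(z)|=n\,w^TM_n\,g(J(z)).
\]
The function $t\mapsto\phi\,|\det J(z)|$ is locally Lipschitz and has compact support. One-dimensional Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E_z\big[\phi\,\Delta\,|\det J|\big]=\frac1n\,\E_z\Big[\frac{d\phi}{dt}\,|\det J|\Big],
\qquad\text{where }\ \Delta=w^T\big(h(J)-M_ng(J)\big)-\mu .
\end{equation}
Definition~\ref{def:sens} and \eqref{eq:rkhs} give $|d\phi/dt|\le C(1+L(V))\,1\{q\le2\}$ for almost every $t$. Insert this bound in \eqref{eq:ibp}, and apply the Kac--Rice formula (Proposition~\ref{prop:kr}) to both sides. Since at most one critical point has $q\le2$,
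\begin{equation}\label{eq:identity}
\E\sum_z\phi\,\Delta\ \le\ \frac Cn\,\E\Big[(1+L(V))\sum_z1\{q\le2\}\Big]\ \le\ \frac{C(1+s)}{n}.
\end{equation}

It remains to bound $\Delta$ from below. Where $q\le2$ we have $S\succeq-\beta I$, $\|J\|\le\Gamma:=\mu+2\Lambda$ and $\|J^{-1}\|\le2C_0$. In particular $|\Delta|\le C$. If $\beta\le1/(16C_0)$, replacing $J$ by $J+4\beta I$ changes $h$ and $g$ by at most $C'\beta$, where $C'$ does not depend on $\beta$. Choose $\beta$ small. Lemma~\ref{lem:matrix}(i) then gives
\[
\Delta\ge(\mu_c-\mu)/2
\]
unless $J$ is in the exceptional set of that lemma. By Proposition~\ref{prop:kr}, the expected number of critical points with exceptional $J$ and $\|J\|\le\Gamma$ is at most $(\Gamma/\mu)^{2n}e^{-cn^2}$. So \eqref{eq:identity} yields $\E\sum_z\phi\le C(1+s)/n$. Now use \eqref{eq:success}, and \eqref{eq:degree} for polynomials.
\end{proof}

\subsection{Arbitrary query algorithms}

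A query algorithm may be chaotic or discontinuous, so Theorem~\ref{thm:stable} does not apply to it directly. We show that a successful run can be replayed in a much larger dimension, where it becomes a stable algorithm.

Fix a deterministic algorithm whose $t$th query is at $z_t$, with direction $v_t$ if it is a product query. We build an orthonormal \emph{frame} $e_1,e_2,\dots$ in each player's space.
\begin{itemize}
\item Before query $t$, choose $e_{2t-1}$ as a function of the past, so that the player's parts of $z_t$ and $v_t$ lie in the span of $e_1,\dots,e_{2t-1}$.
\item After query $t$, project the player's part of the returned vector orthogonally to this span. Call the result the \emph{innovation}, and normalize it to get $e_{2t}$. If it is zero, choose any unit vector orthogonal to the span.
\end{itemize}
We call the algorithm \emph{framed} if the first step is always possible and its last query, number $T$, is a gradient query at its output. Any algorithm becomes framed if we query each direction as a point before using it, and query the output at the end. This at most triples the number of queries.

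The \emph{plan} $u$ of a run lists the types of the queries and the frame coordinates of their points and directions. A plan makes no reference to $n$.

\begin{lemma}\label{lem:plan}
There is a function $F$ of the plan, depending only on $\nu$ and $\mu$, with the following property. For all $\delta,R>0$ there is $c>0$ such that, for every framed algorithm with $T\le cn$ queries,
\[
\P\big(\|z_T\|\le R\ \text{ and }\ |\err(z_T)-F(u)|>\delta\big)\le e^{-cn}.
\]
Moreover, given the past, the $t$th innovation of player $i$ has the law of $\kappa_{t,i}$ times an $N(0,I/n)$ vector in dimension $n-2t+1$. The number $\kappa_{t,i}\ge0$ depends only on the first $t$ entries of the plan.
\end{lemma}

The proof is in Appendix~\ref{app:plan}. It uses Gaussian conditioning in adapted coordinates, as in \citet{bolthausen} and \citet{benning}. Those works treat a fixed number of iterations, while we need a number proportional to $n$.

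\begin{theorem}\label{thm:query}
Let $0<\mu<\mu_c$. There are $\epsilon,c>0$, depending only on $\nu$ and $\mu$, such that every randomized algorithm making at most $cn$ gradient and product queries outputs an $\epsilon$-equilibrium with probability at most $e^{-cn}$.
\end{theorem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:basic} and $\epsilon_0\le1$ from Theorem~\ref{thm:stable}. We claim that $F(u)\ge\epsilon_0/2$ for every plan $u$ whose last point has norm at most $R$.

Suppose that $F(u)<\epsilon_0/2$ for such a plan. Keep $u$ fixed, and define a randomized algorithm in each large dimension $n'$. It builds frames and makes the queries whose coordinates are listed in $u$. It obtains $e_{2t}$ from the innovation if $\kappa_{t,i}>0$. It obtains every other frame vector by Gram--Schmidt orthonormalization of a fresh uniform unit vector. This algorithm is framed and has plan $u$. By Lemma~\ref{lem:plan}, it outputs an $\epsilon_0$-equilibrium with probability tending to one as $n'\to\infty$.

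Let $2\alpha$ be the minimum of $1$ and the positive numbers $\kappa_{t,i}$. Replace every normalization $v/\|v\|$ by the Lipschitz map $v/\max\{\|v\|,\alpha\}$. By the last part of Lemma~\ref{lem:plan}, this changes the output with probability tending to zero.

All frame vectors now have norm at most one, so all points and directions lie in a ball that depends only on $u$. By the chain rule and \eqref{eq:rkhs}, Definition~\ref{def:sens} holds with $L$ a fixed polynomial in the suprema of $\|D^jV\|$, $j\le3$, on this ball. Proposition~\ref{prop:chain} bounds $\E L$ uniformly in $n'$. Theorem~\ref{thm:stable} then says that the success probability tends to zero. This contradiction proves the claim.

Now take an arbitrary algorithm, fix its seed, and make it framed. Apply Lemma~\ref{lem:plan} with $\delta=\epsilon_0/8$. With high probability, either $\err(z_T)\ge3\epsilon_0/8$ or $\|z_T\|>R$. In the second case $\err(z_T)>1$ on the event of Lemma~\ref{lem:basic}(ii). So $\epsilon=\epsilon_0/4$ works.
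\end{proof}

\section{Existence and a matching algorithm}\label{sec:upper}

\subsection{Hard games with many equilibria}

We first show that the lower bounds apply to games with an abundance of equilibria. The hypothesis $\tau^2<\sigma_1\sigma_2$ below fails only when $\nu$ is supported on a line through the origin. It holds in Example~\ref{ex} for every $\tau$. The proof combines a second-moment bound with concentration, a device due to \citet{frieze}.

\begin{theorem}\label{thm:many}
If $\tau^2<\sigma_1\sigma_2$, there is $\mu_*>0$ such that for $0<\mu<\mu_*$ the game has at least $e^n$ differential Nash equilibria with high probability.
\end{theorem}

\begin{proof}
For $p\in\R^{2n}$, let $U_p=U_{p,w}$ with $w=M_n^{-1}\one$. Since $M\succ0$, both $\|w\|$ and $\|U_p\|_\cH$ are bounded. By \eqref{eq:bump}, $DU_p(p)=0$ and $D^2U_p(p)=\diag(I,-I)$. By \eqref{eq:rkhs}, there is a constant $\rho\in(0,1)$ such that $D^2U_p$ stays within $1/4$ of this value on $\Ball(p,\rho)$.

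Put $N_p(W)=\max_{j=1,2}\sup_{\Ball(p,1)}\|D^jW\|$. Suppose that for some $\kappa>0$,
\begin{equation}\label{eq:well}
N_p(f-\kappa U_p)\le\kappa\rho/4 .
\end{equation}
Then $\|I-J/\kappa\|\le1/2$ on $\Ball(p,\rho)$ and $\|\omega(p)\|\le\kappa\rho/4$. So $z\mapsto z-\omega(z)/\kappa$ is a contraction of this ball into itself. Its fixed point has $S\succeq\kappa I/2$ and is a differential Nash equilibrium.

By \eqref{eq:rkhs}, $N_p\le C_1\|\cdot\|_\cH$. By stationarity and Proposition~\ref{prop:chain}, $\P(N_p(V)\le C_2)\ge1/2$. Fix $\kappa=4(C_2+4C_1+1)/\rho$.

We next bound $\langle U_p,U_{p'}\rangle_\cH$. It is obtained by applying $\frac1n(w_1\tr D^2_{xx}-w_2\tr D^2_{yy})$ to both arguments of $K$. If $e^{-s}$ is the integrand defining $K$, this multiplies it by a factor of size at most $C(a+b)^2(1+s)^2$. Suppose that $p$ and $p'$ are at distance at least $d$ in each player's variable. Then $a+b\le2s/d^2$, so $|\langle U_p,U_{p'}\rangle_\cH|\le C/d^4$. Fix $d\ge3$ so that this is at most $\kappa^{-2}$.

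Let $\mathcal P$ be a set of $\lceil e^{C_3n}\rceil$ points separated in this way, where $C_3\ge\kappa^2\|U_p\|_\cH^2$ is a constant. Let $\mathbb Q$ be the law of $V+\kappa U_p$ for a uniform $p\in\mathcal P$. The Cameron--Martin formula gives
\[
\E\Big(\frac{d\mathbb Q}{d\P}\Big)^2=\frac1{|\mathcal P|^2}\sum_{p,p'}\exp\big(n\kappa^2\langle U_p,U_{p'}\rangle_\cH\big)\le2e^n .
\]
Let $Y=\min_{p\in\mathcal P}N_p(V-\kappa U_p)$. Then $\mathbb Q(Y\le C_2)\ge1/2$, so $\P(Y\le C_2)\ge e^{-n}/8$ by the Cauchy--Schwarz inequality. The variable $Y$ is $C_1$-Lipschitz along $\cH$. By Proposition~\ref{prop:conc}, its median is at most $C_2+2C_1$, and
\[
\P(Y>C_2+4C_1)\le e^{-2n}.
\]

A ball of radius $R'$ in $\R^n$ contains at least $(R'/d)^n$ points $x$ at mutual distance at least $d$. For a large constant $R'$, the points $(x,x)$ therefore contain $\lceil e^n\rceil$ disjoint sets $\mathcal P$ as above. With high probability each of them has $Y\le C_2+4C_1$. If $\mu<1/(2R'+1)$, the quadratic part of $f$ has $N_p\le1$ at all these points. Then \eqref{eq:well} holds at one point of each set, and the balls $\Ball(p,\rho)$ are disjoint.
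\end{proof}

\subsection{Above the threshold}

Define
\[
m(\mu)=\frac{(\mu-\sigma_1)^2-\tau^2}{\mu}.
\]
This function is negative on $(\mu_0,\mu_c)$, and positive and increasing on $(\mu_c,\infty)$.

\begin{lemma}\label{lem:margin}
Let $\mu>\mu_0$ and $\delta>0$. With high probability, every local Nash equilibrium satisfies $|\lmin(S)-m(\mu)|\le\delta$. In particular, for $\mu_0<\mu<\mu_c$ there is no local Nash equilibrium with high probability.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), it suffices to count critical points with $\|J\|\le\mu+\Lambda$, $S\succeq0$ and $|\lmin(S)-m(\mu)|>\delta$. If $S\succeq0$, the eigenvalues of $J$ have nonnegative real part, so $|\det J|\le\det(J+4\beta I)$. By Proposition~\ref{prop:kr} and Lemma~\ref{lem:matrix}(ii), the expected count is at most
\[
e^{(1+8/\mu)\beta n}\;\E\Big[\exp\Big(\frac{n\one^T(h-\mu\one)}{\mu}-\frac{n\one^TM\one}{2\mu^2}\Big)\,1\{|\lmin(S)-m(\mu)|>\delta\}\Big]+e^{-cn^2}.
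\]
Up to a bounded factor, the exponential is the likelihood ratio that shifts the mean of $h$ by $M_n\one/\mu$. Under the shifted law, Proposition~\ref{prop:goe} shows that $\lmin(S_i)$ concentrates at
\[
\mu+\frac{\sigma_i^2-\tau^2}{\mu}-2\sigma_i=\frac{(\mu-\sigma_i)^2-\tau^2}{\mu}.
\]
Since $\mu>\sigma_1\ge\sigma_2$, the smaller of these two values is $m(\mu)$. The expectation is thus at most $e^{-c'n}$, where $c'$ does not depend on $\beta$. Take $\beta$ small.
\end{proof}

\emph{Annealed simGD} starts at the origin with a large value of the regularizer. It lowers this value along a fixed finite grid to $\mu$, and makes a fixed number of simGD steps at each grid point. It then continues with simGD on $f$. Each step uses one gradient query.

\begin{theorem}\label{thm:easy}
Let $\mu>\mu_c$. With high probability the game has exactly one local Nash equilibrium $z^*$, and it is a differential Nash equilibrium. With a schedule depending only on $\nu$ and $\mu$, annealed simGD is within $\epsilon$ of $z^*$ after $C\log(2/\epsilon)$ steps, for every $\epsilon\in(0,1)$.
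\end{theorem}

\begin{proof}
Take $R,\Lambda$ from Lemma~\ref{lem:basic} with $\mu_-=\mu_0$, and put $\bar\mu=\max\{\mu,2\Lambda\}$. For the regularizer $\bar\mu$, simGD with step size $1/\bar\mu$ is a $\frac12$-contraction of $\Ball_R$ into itself, and $S\succ0$ on this ball. That game therefore has exactly one local Nash equilibrium, and simGD converges to it geometrically.

Apply Theorem~\ref{thm:rigid} with $\mathcal I=[\mu,\bar\mu]$. Divide this interval by a grid of small constant spacing $\delta$. With high probability, the conclusions of that theorem hold at all grid points. By Lemma~\ref{lem:margin}, we may also assume that every local Nash equilibrium at a grid point has $S\succeq\frac12m(\mu)I$.

An equilibrium at one grid point is an $R\delta$-equilibrium at either neighboring grid point. It is therefore within $C_0R\delta$ of a critical point of the neighboring game. At that critical point,
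\[
\lmin(S)\ge\tfrac12m(\mu)-\delta-\Lambda C_0R\delta>0
\]
if $\delta$ is small, so it is again an equilibrium. Distinct equilibria of one game are more than $r$ apart. If $2C_0R\delta<r$, the correspondence is injective in both directions. Hence every grid point has exactly one equilibrium.

Suppose that the iterate is within $\delta$ of the current equilibrium. It is then a $C\delta$-equilibrium of the next game, so simGD converges geometrically to a critical point within $C\delta$ of it. That point is the next equilibrium, because no other critical point lies within $r$ of that equilibrium. A constant number of steps restores the distance $\delta$. At the last grid point, Theorem~\ref{thm:rigid} gives the stated rate.
\end{proof}

Projecting the iterates onto $\Ball_{R+1}$ changes nothing on the event used in the proof. For fixed $\epsilon$, it makes the sensitivity bounded. So $\mu_c$ is the exact threshold for both classes of algorithms.

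The same argument shows that the non-Nash attractors described by \citet{mjs} are typical in an interval below $\mu_c$.

\begin{corollary}\label{cor:nonnash}
There is $\delta>0$ such that the following holds with high probability for each $\mu\in(\mu_c-\delta,\mu_c)$. The game has no local Nash equilibrium, and annealed simGD converges geometrically to a LASE.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rigid} with $\mathcal I=[\mu_0,\mu_c]$. Take $\delta<\min\{\mu_c-\mu_0,\,\epsilon_1/(4R)\}$. By Theorem~\ref{thm:easy}, annealing to $\mu_c+\delta$ produces an $\epsilon_1/2$-equilibrium of that game, which lies in $\Ball_R$. It is an $\epsilon_1$-equilibrium for the regularizer $\mu$. Now apply Theorem~\ref{thm:rigid} and Lemma~\ref{lem:margin}.
\end{proof}

\section{Discussion}

In the games studied here, the obstacle to finding a local Nash equilibrium is reaching its neighborhood. Above $\mu_c$, annealed simGD already does so. Below $\mu_c$, no adjustment built from gradients and Jacobian-vector products succeeds within $cn$ queries. Local symplectic surgery and related methods can reject non-Nash attractors such as those of Corollary~\ref{cor:nonnash}, but they cannot lower the threshold.

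The lower bounds have limits. Theorem~\ref{thm:query} places no restriction on the algorithm, but it is only linear in the dimension. Theorem~\ref{thm:stable} reaches degree $o(n)$, which is commonly read as evidence that exponential time is needed. That reading is a heuristic, and we do not prove hardness for all polynomial-time algorithms. In both theorems the accuracy is independent of $n$ but may shrink with the coupling $\tau$.

We have also not located the threshold for existence. Equilibria are absent for $\mu_0<\mu<\mu_c$ and, when $\tau^2<\sigma_1\sigma_2$, plentiful for $\mu<\mu_*$. The lower bounds cover the interval in between whether or not equilibria exist there. Finally, our proofs rely on Gaussian costs. It remains open whether similar thresholds govern games defined by neural networks.

\appendix

\section{Proof of the matrix inequalities}\label{app:matrix}

We prove Lemma~\ref{lem:matrix}. First fix a deterministic $h$ with $h_i>2\sigma_i$ for $i=1,2$, and put $J_h=\diag(h_1I,h_2I)+X$.

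\paragraph{Concentration.}
Let $\mathcal K_\alpha$ be the convex set of matrices whose symmetric part is at least $\alpha I$. On this set $\|J^{-1}\|\le1/\alpha$. So $g_1$, $g_2$ and $\frac1n\log\det$ are $C/\sqrt n$-Lipschitz there in the Frobenius norm. Extend them to all matrices with the same Lipschitz constants. The matrix $X$ is a $C/\sqrt n$-Lipschitz image of a standard Gaussian vector. By Proposition~\ref{prop:conc}, each extension evaluated at $J_h$ is within any fixed distance of its median, except with probability $e^{-cn^2}$.

For $\alpha<\min_i(h_i-2\sigma_i)$, Proposition~\ref{prop:goe} gives $J_h\in\mathcal K_\alpha$ with high probability. Hence every subsequence has a further subsequence along which $g(J_h)$ converges in probability to a constant vector $g\ge0$.

\paragraph{The limit.}
Write $G=J_h^{-1}$. The first diagonal block of $J_hG=I$ gives
\[
1=h_1g_1(J_h)+\tfrac1n\tr(X_{11}G_{11})+\tfrac1n\tr(BG_{21}).
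\]
Multiply by a Lipschitz cutoff that equals one on $\mathcal K_\alpha$ and vanishes outside $\mathcal K_{\alpha/2}$. Take expectations and integrate by parts, using $dG=-G\,(dX)\,G$. The terms that differentiate the cutoff are exponentially small. The two traces are replaced by
\[
-\frac{\sigma_1^2}{n^2}(\tr G_{11})^2+O(1/n)
\qquad\text{and}\qquad
\frac{\tau^2}{n^2}\tr G_{11}\,\tr G_{22}+O(1/n),
\]
where the remainders are bounded by $Cn^{-2}\|G\|_F^2$. The second sign is positive because the lower left block of $J_h$ is $-B^T$. The other player is treated in the same way, so
\begin{equation}\label{eq:dyson}
1=h_ig_i-\sigma_i^2g_i^2+\tau^2g_1g_2\qquad(i=1,2).
\end{equation}
In particular $g_i>0$, and \eqref{eq:dyson} says that $h-Mg=(1/g_1,1/g_2)^T$.

The Schur complement formula gives $G_{11}=(S_1+BS_2^{-1}B^T)^{-1}\preceq S_1^{-1}$. The semicircle law then yields
\[
g_1\le\frac{h_1-\sqrt{h_1^2-4\sigma_1^2}}{2\sigma_1^2}\le\frac1{\sigma_1},
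\]
and likewise $g_2\le1/\sigma_2$. By \eqref{eq:dyson}, $(1-\sigma_ig_i)^2=(h_i-2\sigma_i)g_i+\tau^2g_1g_2$. Therefore
\begin{equation}\label{eq:key}
\sigma_ig_i+\tau\sqrt{g_1g_2}<1\qquad(i=1,2).
\end{equation}
Put $s_i=1/g_i$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give
\[
1>\frac{\sigma_1}{s_1}+\frac{\tau}{\sqrt{s_1s_2}}\ge\frac{(\sigma_1+\tau)^2}{\sigma_1s_1+\tau\sqrt{s_1s_2}}\ge\frac{\mu_c}{w^Ts},
\]
with $w$ as in Section~\ref{sec:lower}. That is,
\begin{equation}\label{eq:lim1}
w^T(h-Mg)>\mu_c .
\end{equation}

\paragraph{The determinant.}
The set $\mathcal D=\{g\in(0,\infty)^2:\|M^{1/2}\diag(g)\|<1\}$ is convex. On it, the function
\[
\Psi(h,g)=h^Tg-\log(g_1g_2)-\tfrac12g^TMg-2
\]
has Hessian $\diag(g)^{-2}-M\succ0$ in $g$. By \eqref{eq:key}, the absolute row sums of $\diag(g)M\diag(g)$ are less than one, so our limit $g$ lies in $\mathcal D$. By \eqref{eq:dyson}, it is a critical point of $\Psi(h,\cdot)$, and hence the unique minimizer on $\mathcal D$. Thus the limit does not depend on the subsequence. It is smooth in $h$ by the implicit function theorem.

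Let $\Phi(h)=\min_{\mathcal D}\Psi(h,\cdot)$, so that $\nabla\Phi=g$. Along the ray $h+t\one$, the derivative of $\Phi$ is $g_1+g_2$. The derivative of $\frac1n\log\det J_{h+t\one}$ is $\one^Tg(J_{h+t\one})$, which is bounded with high probability and converges to the same value. Both functions are $2\log t+O(1/t)$ as $t\to\infty$, uniformly in $n$ on the event $\|X\|\le C$. Integrating along the ray shows that $\frac1n\log\det J_h\to\Phi(h)$ in probability. If $\mu>\mu_0$, then $\one/\mu\in\mathcal D$, and so
\begin{equation}\label{eq:lim2}
\Phi(h)\le\Psi(h,\one/\mu)=2\log\mu+\frac{\one^T(h-\mu\one)}{\mu}-\frac{\one^TM\one}{2\mu^2}.
\end{equation}

\paragraph{Uniformity.}
Use the extensions from $\mathcal K_\beta$. Evaluated at $J_h$, they are $C$-Lipschitz in $h$. Apply the concentration bound on a finite net of the compact set $\{2\sigma_i+2\beta\le h_i\le\Gamma+4\}$. Except with probability $e^{-cn^2}$, the extensions are then uniformly within any prescribed constant of their limits on this set.

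The same concentration applies to $\frac1n\tr\big((\beta-2\sigma_i)I-X_{ii}\big)_+$, whose limit is positive by the semicircle law. So $\lmin(X_{ii})\le\beta-2\sigma_i$, except with probability $e^{-cn^2}$.

On these events, suppose that $S\succeq-\beta I$ and $\|J\|\le\Gamma$. Then $h_i(J)\ge2\sigma_i-2\beta$, so $h(J')$ lies in the compact set above. Also $J'\in\mathcal K_\beta$, where the extensions agree with the original functions. The lemma follows from \eqref{eq:lim1} and \eqref{eq:lim2}. \qed

\section{The error of a run is determined by its plan}\label{app:plan}

We prove Lemma~\ref{lem:plan}. Let $E_k$ be the span of the first $k$ frame vectors of both players. We complete the frames to bases and write functions in these coordinates. This preserves $K$ and $\cH$.

\paragraph{Conditioning.}
Let $\ell_t(U)=U(z_t)$ for a gradient query and $\ell_t(U)=DU(z_t)v_t$ for a product query. The $t$th answer reveals $\ell_t$ applied to $V$ and to each of its $2n$ partial derivatives. Let $\cL_t\subset\cH$ be the span of the representers of everything revealed up to time $t$.

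Each query is determined by the earlier answers, so Gaussian conditioning applies inductively. Given the past, the conditional mean of $\sqrt n\,V$ changes at time $t$ by a standard Gaussian vector of $\cL_t\ominus\cL_{t-1}$. Given all answers, the residual $V-\E[V\mid\text{answers}]$ is a centered Gaussian function. Its covariance is that of $V$, with all representers projected onto $\cL_T^\perp$.

Let $K_1$ and $K_2$ be defined like $K$, with $\nu$ replaced by $a\,\nu$ and $b\,\nu$. Let $\psi_{1,i},\psi_{2,i},\dots$ be the Gram--Schmidt orthonormalization of $\ell_1K_i,\ell_2K_i,\dots$ in the reproducing kernel Hilbert space of $K_i$. In case of linear dependence, set $\psi_{t,i}=0$. Put $\kappa_{t,i}=\ell_t(\psi_{t,i})$, which is positive unless $\psi_{t,i}=0$. These objects depend only on the first $t$ entries of the plan.

The functionals $\ell_1,\dots,\ell_t$ involve only the restriction of a function to $E_{2t-1}$. So $\cL_t$ is spanned by two kinds of representers.
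\begin{itemize}
\item Those of values and derivatives within $E_{2t-1}$. They are invariant under orthogonal maps of each player's remaining coordinates.
\item Those of $U\mapsto\ell_s(\partial_{x_j}U)$ and $U\mapsto\ell_s(\partial_{y_j}U)$, for $s\le t$ and $j\ge2t$. They equal $x_j\,\ell_sK_1$ and $y_j\,\ell_sK_2$.
\end{itemize}
Coordinate reflections are unitary on $\cH$. So the invariant functions and the families belonging to different coordinates are mutually orthogonal. Within the family of $x_j$, the inner products are $\ell_s\ell_{s'}K_1$, and similarly for $y_j$. The same description holds for $\cL_{t-1}$, with $s<t$. Therefore
\[
\cL_t\ominus\cL_{t-1}=\mathcal N_t\oplus\operatorname{span}\{x_j\psi_{t,1},\ y_j\psi_{t,2}:\ j\ge2t\},
\]
where $\mathcal N_t$ consists of invariant functions, and the nonzero functions displayed are orthonormal.

The change in the conditional mean of $V$ is thus
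\[
\xi_t+\langle\gamma_{t,1},x\rangle\psi_{t,1}+\langle\gamma_{t,2},y\rangle\psi_{t,2}.
\]
Here $\sqrt n\,\xi_t$ is standard Gaussian in $\mathcal N_t$, and $\gamma_{t,i}\sim N(0,I/n)$ on the coordinates $j\ge2t$. By induction, the previous conditional mean is invariant in these coordinates. So the innovation of player $i$ is $\kappa_{t,i}\gamma_{t,i}$, which proves the last claim of the lemma.

If $\psi_{t,i}\ne0$, the next frame vector points along $\gamma_{t,i}$, and we put $\chi_{t,i}=\|\gamma_{t,i}\|$. Otherwise we put $\chi_{t,i}=1$. The change becomes $\xi_t+\chi_{t,1}x_{2t}\psi_{t,1}+\chi_{t,2}y_{2t}\psi_{t,2}$. This expression is invariant in the coordinates $j>2t$, which continues the induction.

\paragraph{Approximation on the queried subspace.}
In the final coordinates, $V=V^\circ+Y+Z$, where
\[
V^\circ=\sum_{t}\big(x_{2t}\psi_{t,1}+y_{2t}\psi_{t,2}\big),\qquad
Z=\sum_t\big((\chi_{t,1}-1)x_{2t}\psi_{t,1}+(\chi_{t,2}-1)y_{2t}\psi_{t,2}\big),
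\]
and $Y$ is $\sum_t\xi_t$ plus the residual. The function $V^\circ$ depends only on the plan. Put $k=2T$, and fix $\delta'>0$ small in terms of $\delta$.

For a fixed functional $\ell$, the variable $\ell(Y)$ is a sum of conditionally Gaussian martingale differences. The spaces $\mathcal N_1,\dots,\mathcal N_T,\cL_T^\perp$ are orthogonal, so the conditional variances sum to at most $\|\ell K\|_\cH^2/n$. Proposition~\ref{prop:chain} therefore applies to $Y$. If $T/n$ is small, then with high probability the first two derivatives of $Y|_{E_{k+1}}$ are at most $\delta'$ on $\Ball_R\cap E_{k+1}$.

Bessel's inequality and \eqref{eq:rkhs} for $K_i$ give $\sum_t(\partial\psi_{t,i}(z))^2\le C$, for any derivative $\partial$ of order at most two along unit vectors. By the product rule and the Cauchy--Schwarz inequality, the first two derivatives of $Z$ on $\Ball_R$ are at most $C\max_{t,i}|\chi_{t,i}-1|$. If $T/n$ is small, this is also at most $\delta'$ with high probability.

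Let $f^\circ$ be the cost with $V^\circ$ in place of $V$. On these events, if $\|z_T\|\le R$, the first two derivatives of $f$ and $f^\circ$ at $z_T$ along $E_{k+1}$ differ by at most $2\delta'$. Both gradients lie in $E_k$. So $\|\omega(z_T)\|$ is within $2\delta'$ of $\|Df^\circ(z_T)\|$.

\paragraph{The smallest eigenvalue.}
Split the coordinates of the first player after the $k$th:
\[
S_1(z_T)=\begin{bmatrix}P&H^T\\H&pI+W\end{bmatrix},\qquad\tr W=0 .
\]
We identify the law of $W$ and $H$ given all answers. For distinct $j,l>k$, the representer of $\partial_{x_j}\partial_{x_l}$ at $z_T$ is odd in both coordinates. That of $\partial_{x_j}^2-\partial_{x_l}^2$ is even in both and changes sign when they are exchanged. Both are therefore orthogonal to $\cL_T$. So $W$ keeps its unconditional law, which is $\sigma_1\sqrt{1-k/n}$ times the traceless part of a GOE matrix of size $n-k$.

The representers of row $j$ of $H$ are odd in $x_j$ and even in the other coordinates beyond $k$. Conditioning removes only their components along the functions $x_j\psi_{t,1}$. The conditional mean of $V$ is even in $x_j$. Hence the rows of $H$ are independent $N(0,Q/n)$ vectors, independent of $W$. The matrix $Q$ depends only on the plan and satisfies $0\preceq Q\preceq\sigma_1^2I$.

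Fix $v\in\R^k$ and $s\ge0$ with $\|v\|^2+s^2=1$. If $k/n$ is small, Proposition~\ref{prop:goe} shows that, with high probability,
\[
\Big|\min_{\|e\|=1}\big(s^2e^TWe+2s\,e^THv\big)+2s\sqrt{\sigma_1^2s^2+v^TQv}\,\Big|\le\delta' .
\]
Also $\|W\|,\|H\|\le C$ with high probability. A $\delta'$-net of the pairs $(v,s)$ has at most $(C/\delta')^{k+1}$ points. If $k/n$ is small enough, a union bound gives the estimate for all $(v,s)$ at once, with error $C\delta'$.

Let $P^\circ$ be the leading $k\times k$ block of $D^2_{xx}f^\circ(z_T)$, and let $p^\circ$ be its $(k+1)$th diagonal entry. We have shown that $\|P-P^\circ\|\le2\delta'$ and $|p+W_{11}-p^\circ|\le2\delta'$. With high probability $|W_{11}|\le\delta'$. So $\lmin(S_1(z_T))$ is within $C\delta'$ of
\[
\lambda_1(u)=\min_{\|v\|^2+s^2=1,\ s\ge0}\Big\{v^TP^\circ v+p^\circ s^2-2s\sqrt{\sigma_1^2s^2+v^TQv}\Big\}.
\]
Define $\lambda_2(u)$ in the same way from $-D^2_{yy}f^\circ$. The function
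\[
F(u)=\max\{\|Df^\circ(z_T)\|,\ -\lambda_1(u),\ -\lambda_2(u)\}
\]
does not depend on $n$ and has the required property. \qed

\section{Useful propositions}\label{app:props}

The first proposition is the weighted Kac--Rice formula \citep[Theorems 6.2 and 6.4, Proposition 6.5]{aw}. It extends from continuous to Borel weights because both sides are measures in $(V,z)$.

\begin{proposition}\label{prop:kr}
Let $\pi(z)$ be the density of $\omega(z)$ at zero. For every nonnegative Borel function $\phi$,
\[
\E\sum_{z:\,\omega(z)=0}\phi(V,z)=\int\pi(z)\;\E\big[\phi(V,z)\,|\det J(z)|\ \big|\ \omega(z)=0\big]\,dz .
\]
By Lemma~\ref{lem:basic}(i), $\int\pi=\mu^{-2n}$. So if $\phi$ depends only on $J(z)$, the right side is $\mu^{-2n}\,\E[\phi(J)|\det J|]$.
\end{proposition}

The second is Gaussian concentration \citep[Chapter 4]{bogachev}.

\begin{proposition}\label{prop:conc}
An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ or more with probability at most $e^{-t^2/(2L^2)}$. The same bound holds for the lower tail. For a measurable function $Y$ with $|Y(V+U)-Y(V)|\le L\|U\|_\cH$, the bound for $Y(V)$ is $e^{-nt^2/(2L^2)}$.
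\end{proposition}

The third is the tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin}, applied to the process $D^jY(z)[v_1,\dots,v_j]$ with $\|v_l\|\le1$. By \eqref{eq:rkhs}, the index set has bounded diameter in the dual of $\cH$ and covering numbers at most $(Cr/\epsilon)^{4k}$.

\begin{proposition}\label{prop:chain}
Let $Y$ be a random smooth function. Suppose that $\E e^{\ell(Y)}\le\exp(\|\ell K\|_\cH^2/(2n))$ for every finite linear combination $\ell$ of derivatives at points. Let $E$ be a subspace of dimension $k$, and let $r\ge1$ and $t\ge0$. With probability at least $1-6e^{-t^2}$,
\[
\max_{1\le j\le3}\ \sup_{z\in E\cap\Ball_r}\|D^j(Y|_E)(z)\|\le C\,\frac{\sqrt{k\log(2r)}+t}{\sqrt n}.
\]
\end{proposition}

In the last proposition, the limits in (i) are classical \citep{agz} and the limit in (ii) is the typical value studied by \citet{dz}. The exponential bounds follow from Proposition~\ref{prop:conc}.

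\begin{proposition}\label{prop:goe}
Let $W$ be a GOE matrix of size $n$, or its traceless part. Let $\gamma\sim N(0,I/n)$ be independent of $W$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] The spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$. With high probability, the extreme eigenvalues are within $\delta$ of $\pm2$. An $n\times n$ matrix with independent $N(0,1/n)$ entries has norm at most $3$ with high probability.
\item[(ii)] With high probability, uniformly over $\alpha,\alpha'$ in a bounded set,
\[
\Big|\min_{\|e\|=1}\big(\alpha\,e^TWe+2\alpha'\,e^T\gamma\big)+2\sqrt{\alpha^2+\alpha'^2}\,\Big|\le\delta .
\]
\end{enumerate}
\end{proposition}

\end{document}
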